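# ONE FACTOR TOO MANY: THE LIMITING FALSE DISCOVERY RATE OF BOOTSTRAP TESTS IN GAUSSIAN FACTOR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic variants can be screened by regressing a trait on principal component factors, mapping the fit back to the variants, dividing by bootstrap standard deviations and applying the Benjamini–Hochberg rule. We ask what this procedure discovers when too many factors are extracted. We study a Gaussian factor model with white idiosyncratic noise, incoherent loadings and a linear response. There are $n$ subjects and $m$ variants with $n/m\to\gamma<1$ and $\log m\le n^{1/4}$, and subjects are resampled many more than $\log m$ times. We first show that the bootstrap has its own threshold for recovering a factor: the normalized eigenvalue must exceed $\log n/\log\log n$. We then derive the joint limiting behavior of all the test statistics. Suppose the true factors are above the threshold, $k\ge1$ extra factors are fitted by least squares, and no variant affects the trait. Then the false discovery rate converges to $\Pr\{\chi^2_k>k(1+\sqrt\gamma)^2\}$ at every nominal level. For $\gamma=0$ this is 0.317 with one extra factor, although the bootstrap standard deviations are asymptotically correct. We also obtain the limiting law of the proportion of discoveries, allow a lasso penalty of order $n^{-1/2}$, and give a lower bound when signals are present.

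*Keywords and phrases:* Bootstrap, eigenvector localization, false discovery rate, overestimated factor model, principal component regression.

## 1. Introduction

Cohort studies often record hundreds of thousands of single nucleotide polymorphisms (SNPs) on about a thousand subjects. Factor regression makes such data manageable, but the scientific conclusions concern individual SNPs. In their analysis of the Avon Longitudinal Study of Parents and Children (ALSPAC), Wen et al. (2025+) connect the two levels as follows. They extract 20 factors from 455,395 SNPs and fit a regression for low-density lipoprotein cholesterol. Following Jiang et al. (2019), they convert the factor coefficients into SNP coefficients. Using 200 bootstrap replications and the rule of Benjamini and Hochberg (1995, BH), they report 424 significant SNPs.

Their method encourages a generous number of factors, so that little information is lost. The conversion to SNP coefficients, however, divides by singular values. It therefore gives the greatest weight to the last factors extracted, which are the most likely to be noise. What do the SNP tests measure once such a factor is included?

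Earlier work addresses parts of this question. Extra factors can be harmless for inference on a low-dimensional coefficient (Moon and Weidner, 2015; Fan and Liao, 2022), although they can damage estimates of the common component (Barigozzi and Cho, 2020). Gonçalves and Perron (2014) justify a residual bootstrap when the number of pervasive factors is correct. Fisher et al. (2016) make the resampling of subjects computable for very large $m$. El Karoui and Purdom (2019) show that such resampling can fail for eigenvalues in high dimensions.

The closest work is by Yu et al. (2025). They find that the largest nonspiked bootstrap eigenvalue is governed by the extreme resampling weights, and we build on this mechanism. In multiple testing, Efron (2007) explains how dependence can randomly widen a histogram of test statistics. Finner et al. (2007) compute limiting false discovery rates (FDRs) from crossing points, a device we also use. We know of no previous limit theory for the coordinatewise bootstrap tests of an overfitted factor regression.

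We provide such a theory in a Gaussian model with a linear response. Theorem 1 locates the strength at which the bootstrap loses a factor, including factors that the original sample recovers. Theorem 2 describes all $m$ estimates and standard deviations simultaneously. The statistics of the null SNPs behave like independent normal variables multiplied by one common random scale, which the bootstrap does not track. Theorem 3 gives the exact limiting FDR under the global null and a lower bound in the presence of signals.

Sections 2 and 3 specify the model and the procedure. Section 4 states the results, Section 5 evaluates them at the ALSPAC dimensions, and Section 6 discusses their scope. All proofs appear in the Supplementary Material below.

## 2. Model

We observe independent copies $(Z_i,Y_i)$, $i=1,\dots,n$, from
$$Z_i=\Lambda F_i+e_i,\qquad Y_i=\beta^TF_i+\varepsilon_i^0. \tag{1}$$
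Here $F_i\sim N(0,I_r)$, $e_i\sim N(0,I_m)$ and the centered normal error $\varepsilon_i^0$ are independent. The case $r=0$ is allowed. Without loss of generality, $\Lambda^T\Lambda=\mathrm{diag}(\mu_1,\dots,\mu_r)$ with $\mu_1\ge\dots\ge\mu_r>0$. Put $Q=\Lambda(\Lambda^T\Lambda)^{-1/2}$.

Joint normality gives
$$Y_i=b^TZ_i+\varepsilon_i,\qquad b=\Lambda(I_r+\Lambda^T\Lambda)^{-1}\beta, \tag{2}$$
with $\varepsilon_i$ independent of $Z_i$. We scale $Y_i$ so that $\mathrm{var}(\varepsilon_i)=1$. SNP $j$ is *null* if $b_j=0$, and the *global null* is $b=0$.

We measure the strength of factor $a$ by $\theta_a$ and compare it with $L$, where
$$\theta_a=n(1+\mu_a)/m,\qquad L=\log n/\log\log n .$$
The procedure in Section 3 fits $q$ factors and uses $B$ replications. The numbers $r$ and $q$ are fixed, and we use the following conditions.

**(C1)** $n/m\to\gamma\in[0,1)$, $\log m\le n^{1/4}$ and $B/\log m\to\infty$.

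**(C2)** For some $\delta>0$, the first $r_1$ factors are *strong*: $\theta_a\ge(1+\delta)L$. The next $\ell$ are *intermediate*: $\theta_a\to\infty$ and $\theta_a\le(1-\delta)L$. Any others are *faint*: $\theta_a\to0$. Moreover, $k=q-r_1-\ell\ge0$.

**(C3)** Every row of $Q$ has squared norm at most $C/m$.

**(C4)** $\beta_a=0$ for $a>r_1$, and $m\|b\|^2\le C$.

Thus $k$ counts the extra factors. We write $\kappa=k+\ell$.

**Remark 1.** The usual pervasive model has $\mu_a\asymp m$, bounded rows of $\Lambda$ and bounded $\beta$. It satisfies (C2)–(C4) for every $q\ge r$, with $\ell=0$ and $k=q-r$. Condition (C4) always holds under the global null.

## 3. Estimation Procedure

Let $Z$ be the $n\times m$ data matrix. Let $\widehat F$ be $\sqrt n$ times the matrix of the $q$ leading eigenvectors of $ZZ^T$, and let $\widehat\Lambda=Z^T\widehat F/n$. For a fixed $c\ge0$, define
$$\widehat\beta=\arg\min_{\beta'}\Big\{\frac1{2n}\|Y-\widehat F\beta'\|^2+\frac c{\sqrt n}\|\beta'\|_1\Big\},\qquad \widetilde\beta=\widehat\Lambda(\widehat\Lambda^T\widehat\Lambda)^{-1}\widehat\beta. \tag{3}$$
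This is the linear, squared-error counterpart of the SNP estimator of Wen et al. (2025+). For $c=0$ it is principal component regression.

Draw $B$ bootstrap samples of the subjects and recompute (3) on each, including the factors. If a bootstrap matrix has rank below $q$, use its nonzero singular values only. Let $s_j$ be the sample standard deviation of the $B$ values of $\widetilde\beta_j$, and put
$$z_j=\widetilde\beta_j/s_j,\qquad p_j=\Psi(|z_j|),\qquad \Psi(x)=2\{1-\Phi(x)\}.$$
At a fixed level $\alpha\in(0,1)$, BH rejects the $R=\max\{i:p_{(i)}\le\alpha i/m\}$ smallest p-values, with $R=0$ if there is no such $i$. The FDR is the expected fraction of rejections that are null, with $0/0=0$.

## 4. Theoretical Properties

Let $\Pi$ project onto the column space of $\widehat\Lambda$. Let $\Pi^*$ be its analogue for one bootstrap matrix $Z^*$. Probabilities refer to both sampling and resampling.

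**Theorem 1.** *Under (C1) and (C2), in probability,*
$$Q^T\Pi Q\to\mathrm{diag}(I_{r_1+\ell},0),\qquad Q^T\Pi^*Q\to\mathrm{diag}(I_{r_1},0).$$
*For $r_1<a\le q$ and every $\eta\in(0,1)$, the $a$th unit eigenvector of $Z^*Z^{*T}$ has squared mass $1-o_P(1)$ on copies of subjects drawn at least $(1-\eta)L$ times.*

The sample therefore recovers an intermediate factor completely, while the bootstrap loses it completely. The last $\kappa$ bootstrap factors merely mark subjects who happened to be drawn often.

**Theorem 2.** *Under (C1)–(C4), the data can be constructed together with independent standard normal variables $g_1,\dots,g_k,\xi_1,\dots,\xi_m$ so that the following holds. With*
$$\rho^2=(1+\sqrt\gamma)^{-2}\sum_{a=1}^k(|g_a|-c)_+^2,$$
*we have*
$$m(\widetilde\beta_j-b_j)=(\rho+\eta_0)\xi_j+\eta_j,\qquad \max_{0\le j\le m}|\eta_j|=o_P(1), \tag{4}$$
$$\min_j ms_j\ge\sqrt\kappa-o_P(1),\qquad \frac1m\sum_{j=1}^m(ms_j-\sqrt\kappa)^2=o_P(1). \tag{5}$$

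**Remark 2.** Under (C3) and (C4), the true coefficients are $O(1/m)$. When $\kappa=0$, the estimation errors are of smaller order on average. One extra factor makes them as large as the signal, with probability bounded away from zero.

**Remark 3.** If $\gamma=\ell=c=0$, the limit $\rho\xi_j$ has variance $k=\kappa$. By (5), the bootstrap then estimates the standard deviation of the limit law correctly for all but a vanishing fraction of SNPs. The difficulty is that all SNPs share the same realization of $\rho$.

For $\kappa\ge1$, define $\tau=\rho/\sqrt\kappa$. When $\tau>1$, let $x_\tau$ be the unique positive solution of $\Psi(x)=\alpha\Psi(x/\tau)$.

**Theorem 3.** *Assume (C1)–(C4) and $\kappa\ge1$.*

*(i) Under the global null, for every $\alpha\in(0,1)$,*
$$\mathrm{FDR}\to\Pr\Big\{\sum_{a=1}^k(|g_a|-c)_+^2>(k+\ell)(1+\sqrt\gamma)^2\Big\}. \tag{6}$$
*Moreover, $R/m$ converges in distribution to the variable that equals $\Psi(x_\tau/\tau)$ if $\tau>1$ and zero otherwise.*

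*(ii) If the proportion of null SNPs tends to $\pi_0>0$, then*
$$\liminf\mathrm{FDR}\ge\pi_0\,E\big[\Psi\{\Psi^{-1}(\alpha)/\tau\}\,1\{\tau>1\}\big]. \tag{7}$$
*If $k\ge1$, the right side divided by $\alpha$ tends to infinity as $\alpha\downarrow0$.*

The limit (6) does not involve $\alpha$. Lowering the level reduces the number of false discoveries, but it leaves the limiting probability of making some unchanged. For $\gamma=\ell=c=0$ that probability is $\Pr(\chi_k^2>k)$, which tends to $1/2$ as $k$ grows. The threshold of Theorem 1 is also visible in (6). With $\gamma=c=0$, one true factor and one extra factor, the limit is 0.317 if the true factor is strong and 0.157 if it is intermediate.

## 5. Evaluation at the ALSPAC dimensions

The cholesterol analysis has $n=1077$ and $m=455{,}395$, so $(1+\sqrt{n/m})^2\approx1.10$. At $\alpha=0.05$, the limiting proportion of discoveries in Theorem 3(i) reaches $424/m$ when $\tau\approx1.23$. Table 1 evaluates the limit laws.

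**Table 1.** *Limits under the global null, with $\ell=c=0$ and $\alpha=0.05$*

| Extra factors $k$ | 1 | 2 | 10 | 20 |
|---|---|---|---|---|
| FDR, $\gamma=0$ | 0.32 | 0.37 | 0.44 | 0.46 |
| FDR, $\gamma=1077/455395$ | 0.29 | 0.33 | 0.36 | 0.34 |
| Probability of at least 424 discoveries, same $\gamma$ | 0.20 | 0.19 | 0.08 | 0.03 |

These numbers come from asymptotic formulas, not from simulation or reanalysis. They do not show that any reported association is false. Wen et al. (2025+) use a richer regression, their main text does not specify the resampling scheme, and we do not know $k$ for their data. The table shows that, in model (1), several hundred discoveries can arise with appreciable probability when the trait is independent of every SNP.

## 6. Discussion

A generous number of factors can invalidate SNP-level tests even when their standard deviations are correct. The effect can be diagnosed. Under the global null with $\kappa\ge1$, Theorem 2 implies that the median of the $|z_j|$, divided by $\Phi^{-1}(3/4)$, estimates $\tau$ consistently. This is the scale used in genomic control (Devlin and Roeder, 1999).

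Theorem 2 relies on the rotation invariance of Gaussian white noise. We have not proved it for discrete genotypes, linkage disequilibrium, nonlinear links or a bootstrap that holds the factors fixed. Condition (C2) omits the boundary cases $\theta_a\asymp1$ and $\theta_a/L\to1$, and Theorem 3 makes no claim when $\kappa=0$.

## SUPPLEMENTARY MATERIAL

### S1: Notation and standard facts

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The constant $C$ may change from line to line. We use four published facts.

**(F1)** For $n'\le m'$, all singular values of an $n'\times m'$ standard Gaussian matrix lie within $\sqrt{n'}+x$ of $\sqrt{m'}$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F2)** For $c_i\ge0$ and independent standard normal $\xi_i$,
$$\Pr\Big\{\sum c_i\xi_i^2< \sum c_i-2\big(x\sum c_i^2\big)^{1/2}\Big\}\le e^{-x}.$$
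Also $\Pr\{\chi_d^2\ge d+2\sqrt{dx}+2x\}\le e^{-x}$ (Laurent and Massart, 2000).

**(F3)** The Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance (Mirsky, 1960).

**(F4)** For the empirical distribution function $U_m$ of independent uniform variables and $\eta\in(0,1)$, $\Pr\{\sup_uU_m(u)/u\ge1/\eta\}=\eta$ (Daniels, 1945).

Put $P_\perp=I_m-QQ^T$ and $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_r)$, and define
$$G=ZZ^T/m=AA^T+H,\qquad A=ZQ/\sqrt m,\qquad H=ZP_\perp Z^T/m.$$
Then $A=\Gamma\Theta^{1/2}/\sqrt n$ for an $n\times r$ standard Gaussian matrix $\Gamma$. The matrix $mH$ is standard Wishart with $m-r$ degrees of freedom.

By (F1), there is an event $\mathcal E$, depending only on $H$ and with probability tending to one, on which $\|H\|+\|H^{-1}\|\le C$. For each fixed $a$, the $a$th largest eigenvalue of $H$ tends in probability to $\lambda_+=(1+\sqrt\gamma)^2$. This follows from (F1) and, when $\gamma>0$, the law of Marchenko and Pastur (1967).

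Let $W=\mathrm{diag}(w_1,\dots,w_n)$ contain the bootstrap counts, with $W=I_n$ for the original sample. Let $(\lambda_a,u_a)$, $a\le q$, be the leading eigenpairs of $W^{1/2}GW^{1/2}$, omitting zero eigenvalues. Ties among nonzero eigenvalues have probability zero. Define
$$v_a=\frac{Z^TW^{1/2}u_a}{\sqrt{m\lambda_a}},\qquad \Pi_W=\sum_av_av_a^T,\qquad M=\sum_a\frac{W^{1/2}u_au_a^TW^{1/2}}{\lambda_a},$$
and $\Omega=Q^T\Pi_WQ=A^TMA$.

The $v_a$ are the leading right singular vectors of the resampled matrix. The corresponding left singular vector has squared mass $u_{ai}^2$ on the copies of subject $i$. With $S_c(x)=\mathrm{sign}(x)(|x|-c)_+$, the estimator (3) is
$$\widetilde\beta=\sum_a v_a\,S_c(u_a^TW^{1/2}Y)/\sqrt{m\lambda_a}. \tag{8}$$
Substituting $Y=Zb+\varepsilon$ gives
$$\sqrt m(\widetilde\beta-b)=Z^TM\varepsilon/\sqrt m+\sqrt m(\Pi_W-I)b+\Delta,\qquad\|\Delta\|^2\le c^2\sum_a\lambda_a^{-1}. \tag{9}$$

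The vectors $G^{1/2}W^{1/2}u_a/\sqrt{\lambda_a}$ are orthonormal, so $G^{1/2}MG^{1/2}$ is a projection. Hence $MGM=M$ and
$$0\preceq M\preceq H^{-1},\qquad A^TMHMA=\Omega-\Omega^2. \tag{10}$$
Since $u_a$ is supported on $\{i:w_i\ge1\}$, we also have $\lambda_a\ge\|H^{-1}\|^{-1}$. Finally, with $K=W^{1/2}HW^{1/2}$,
$$\|Q^Tv_a\|^2=1-u_a^TKu_a/\lambda_a. \tag{11}$$

### S2: Lemmas

For bootstrap weights, let $J$ be the diagonal projection onto $\{i:w_i\ge L/2\}$.

**Lemma 1.** *Assume (C1). For fixed $a$, the $a$th largest bootstrap count is $\{1+o_P(1)\}L$. For fixed $\eta>0$, $\Pr(w_1\ge\eta L)\le n^{-\eta+o(1)}$. Moreover, $\|K-W\|=o_P(L)$.*

*Proof.* For an integer $\nu$, $\Pr(w_1\ge\nu)\le\binom n\nu n^{-\nu}\le1/\nu!$. Also $\log(\lceil\eta L\rceil!)=\{\eta+o(1)\}\log n$. This gives the tail bound, and a union bound gives $\max_iw_i\le\{1+o_P(1)\}L$.

For $\nu=\lceil(1-\eta)L\rceil$ with $0<\eta<1$,
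$$\Pr(w_1=\nu)=\{e^{-1}+o(1)\}/\nu!=n^{-1+\eta+o(1)}.$$
The number of counts that are at least $\nu$ therefore has diverging mean. Its variance is at most its mean, because multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Chebyshev's inequality proves the first claim.

The set $\mathcal I=\{i:w_i\ge\eta L\}$ is independent of $H$ and has size $o_P(n)$. By (F1), $\|(H-I)_{\mathcal I\mathcal I}\|=o_P(1)$. Splitting into the blocks $\mathcal I$ and $\mathcal I^c$ gives
$$\|K-W\|\le o_P(L)+\{2(\eta L\max_i w_i)^{1/2}+\eta L\}\|H-I\|.$$
Since $\|H-I\|\le C$ on $\mathcal E$ and $\eta$ is arbitrary, the last claim follows. ∎

**Lemma 2.** *Assume (C1) and (C2). For bootstrap weights:*

*(a) $\lambda_q\ge\{1-o_P(1)\}L$, and $\Omega\to\mathrm{diag}(I_{r_1},0)$ in probability.*

*(b) For $r_1<a\le q$ and $\eta\in(0,1)$, $\sum_{i:w_i<(1-\eta)L}u_{ai}^2=o_P(1)$.*

*(c) $\mathrm{tr}\,M=\kappa+o_P(1)$ and $\mathrm{tr}\{(I-J)M\}=o_P(1)$.*

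*Proof.* Put $D=W^{1/2}\Gamma/\sqrt n$, so that $W^{1/2}GW^{1/2}=K+D\Theta D^T$. Lemma 1 and Weyl's inequality give the bound on $\lambda_q$, as well as $\|K\|=\{1+o_P(1)\}L$.

Since $\sum w_i=n$ and $Ew_1^3\le5$, we have $D^TD=I_r+o_P(1)$ and $E\|WD\|_F^2\le5r$. Lemma 1 then gives $\|KD\|=o_P(L)$.

Fix one of the $q$ leading eigenpairs $(\lambda,u)$, with associated vector $v$, and put $\zeta=D^Tu$. Then $\|\zeta\|=O_P(1)$ and $Q^Tv=\Theta^{1/2}\zeta/\sqrt\lambda$. Multiplying the eigenvalue equation by $(D^TD)^{-1}D^T$ yields
$$\Theta\zeta=(D^TD)^{-1}(\lambda\zeta-D^TKu)=\lambda\zeta+o_P(\lambda). \tag{12}$$
For $d>r_1$, we have $\lambda-\theta_d\ge\delta\lambda/2$ with probability tending to one. Thus (12) gives $\zeta_d=o_P(1)$, and so $(Q^Tv)_d=o_P(1)$. Summing squares over the $q$ eigenpairs shows that $\Omega_{dd}=o_P(1)$ for $d>r_1$.

Now let $a\le r_1$. With probability tending to one,
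$$\lambda_a\ge\theta_{r_1}\lambda_{\min}(D^TD)\ge(1+\delta/2)L,$$
and therefore $\|(\lambda_aI-K)^{-1}\|\le C/\lambda_a$. The eigenvalue equation gives
$$Ku_a=(\lambda_aI-K)^{-1}KD\Theta\zeta.$$
By (12), $\|\Theta\zeta\|=O_P(\lambda_a)$, so $\|Ku_a\|=o_P(L)$. By (11), $\|Q^Tv_a\|^2\to1$.

We have $\mathrm{tr}\,\Omega=\sum_{a\le q}\|Q^Tv_a\|^2$, and the first $r_1$ terms tend to one. On the other hand, $0\preceq\Omega\preceq I$ and the diagonal entries beyond $r_1$ vanish, so $\mathrm{tr}\,\Omega\le r_1+o_P(1)$. This proves (a). It also shows that $\|Q^Tv_a\|=o_P(1)$ for $r_1<a\le q$.

By (11) and Lemma 1, $u_a^TWu_a/\lambda_a$ tends to zero for $a\le r_1$ and to one for $r_1<a\le q$. In the latter case, $u_a^TWu_a\ge\{1-o_P(1)\}L$ while $\max_i w_i\le\{1+o_P(1)\}L$. This forces (b).

Summing these ratios gives $\mathrm{tr}\,M=\kappa+o_P(1)$. Finally,
$$\mathrm{tr}\{(I-J)M\}=\sum_a u_a^TW(I-J)u_a/\lambda_a.$$
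The terms with $a\le r_1$ are at most $u_a^TWu_a/\lambda_a=o_P(1)$. The others are $o_P(1)$ by (b) with $\eta=1/2$. ∎

Index the replications by $t=1,\dots,B$, and put $h_t=\sqrt m(\widetilde\beta^{(t)}-b)$. Bars denote averages over $t$. Let $X$ be the $m\times B$ matrix with columns $(h_t-\bar h)/\sqrt{B-1}$.

**Lemma 3.** *Under (C1), (C2) and (C4), we can write $X=X_1+X_2$, where*
$$Q^TX_1=0,\qquad\|X_1\|_F^2=\kappa+o_P(1),\qquad\|X_1\|^2\log m=o_P(1),\qquad\|X_2\|_F=o_P(1).$$

*Proof.* We work on $\mathcal E$, where each $M_t$ has bounded norm and rank at most $q$.

*Step 1: different replications favor different subjects.* By Lemma 1, each diagonal entry of $B\bar J$ is binomial with $B$ trials and success probability at most $n^{-2/5}$ for large $n$. Take $\nu=\lceil Bn^{-1/3}\rceil+20$. The entry is at least $\nu$ with probability at most
$$(eBn^{-2/5}/\nu)^\nu\le(en^{-1/15})^{20}=o(1/n).$$
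Thus, with probability tending to one,
$$\|\bar J\|\le\delta_n:=n^{-1/3}+21/B. \tag{13}$$
By (C1), $\delta_n\log m\to0$.

*Step 2: the leading term.* Put $f_t=J_tM_t\varepsilon$ and $y_t=P_\perp Z^Tf_t/\sqrt m$. By (9),
$$h_t-y_t=QA^TM_t\varepsilon+P_\perp Z^T(I-J_t)M_t\varepsilon/\sqrt m+\sqrt m(\Pi_{W_t}-I)b+\Delta_t.$$
Condition on $Z$ and $W_t$. By (10), the four terms have mean squared norms at most
$$C\,\mathrm{tr}(\Omega_t-\Omega_t^2),\qquad C\,\mathrm{tr}\{(I-J_t)M_t\},\qquad m\,b^TQ(I-\Omega_t)Q^Tb,\qquad c^2\sum_a\lambda_a^{-1},$$
respectively. Each bound is at most a constant on $\mathcal E$, and each is $o_P(1)$ by Lemma 2 and (C4). Bounded convergence and the identical distribution of the replications give
$$B^{-1}\sum_t\|h_t-y_t\|^2=o_P(1). \tag{14}$$
Keeping only the first two terms shows that (14) also holds with $Z^TM_t\varepsilon/\sqrt m$ in place of $h_t$.

*Step 3: total variance.* Since $M_tGM_t=M_t$,
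$$B^{-1}\sum_t\|Z^TM_t\varepsilon\|^2/m=\varepsilon^T\bar M\varepsilon.$$
Lemma 2 and bounded convergence give $\mathrm{tr}\,\bar M=\kappa+o_P(1)$. Next,
$$M_t\preceq2J_tM_tJ_t+2(I-J_t)M_t(I-J_t),\qquad J_tM_tJ_t\preceq CJ_t.$$
Consequently,
$$\|\bar M\|\le C\|\bar J\|+2B^{-1}\sum_t\mathrm{tr}\{(I-J_t)M_t\}=o_P(1).$$
The conditional variance of $\varepsilon^T\bar M\varepsilon$ is at most $2\|\bar M\|\,\mathrm{tr}\,\bar M=o_P(1)$. Together with Step 2, this gives $B^{-1}\sum_t\|y_t\|^2=\kappa+o_P(1)$.

*Step 4: operator norm.* Choose $T_n\to\infty$ with $T_n\delta_n\log m\to0$, and set $y_t'=y_t1\{\|f_t\|^2\le T_n\}$. The fourth moment of $\|f_t\|$ is bounded on $\mathcal E$, so $E(1_{\mathcal E}\|y_t-y_t'\|^2)\le C/T_n$. Since $f_tf_t^T\preceq\|f_t\|^2J_t$, (13) gives
$$\Big\|B^{-1}\sum_ty_t'y_t'^T\Big\|\le\|H\|\,T_n\|\bar J\|=o_P(1/\log m).$$
Let $X_1$ have columns $(y_t'-\bar y')/\sqrt{B-1}$, and put $X_2=X-X_1$. Centering is right multiplication by an orthogonal projection of corank one. It increases neither norm, and it lowers the squared Frobenius norm by at most the squared operator norm. All four assertions follow. ∎

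### S3: Proofs of the main results

**Proof of Theorem 1.** The bootstrap statements are Lemma 2(a) and (b).

For the original sample, take $W=I_n$ and put $r_0=r_1+\ell$. If $a\le r_0$, then $\lambda_a\ge\theta_{r_0}\lambda_{\min}(\Gamma^T\Gamma/n)\to\infty$ in probability. By (11), $\|Q^Tv_a\|^2\to1$.

If factor $d$ is faint, the $d$th column $A_d$ of $A$ has norm $o_P(1)$. By (10), $\Omega_{dd}\le\|H^{-1}\|\|A_d\|^2=o_P(1)$. The trace argument of Lemma 2 now gives
$$\Omega\to\mathrm{diag}(I_{r_0},0),\qquad\|Q^Tv_a\|=o_P(1)\quad(r_0<a\le q), \tag{15}$$
which completes the proof. ∎

**Proof of Theorem 2.**

*Step 1: the original estimate.* Take $W=I_n$. For $r_0<a\le q$, Weyl's inequalities give
$$\lambda_a(H)\le\lambda_a\le\lambda_{a-r_0}(H)+\sum_{d>r_0}\|A_d\|^2,$$
where $\lambda_a(H)$ is the $a$th largest eigenvalue of $H$. Hence $\lambda_a\to\lambda_+$ in probability. The variables $u_a^T\varepsilon$, $a\le q$, are independent standard normals. Define $g_a=u_{r_0+a}^T\varepsilon$ for $a\le k$.

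In (8), we have $u_a^TY=u_a^T\varepsilon+\sqrt{m\lambda_a}\,v_a^Tb$. For $a\le r_0$, the $a$th term of $\sqrt m\widetilde\beta$ is $\sqrt m\,v_av_a^Tb+O_P(\lambda_a^{-1/2})$. By (15) and (C4), these terms sum to $\sqrt m\,b+o_P(1)$ in norm. For $a>r_0$, the same facts give $\sqrt m\,v_a^Tb=o_P(1)$. Since $S_c$ is Lipschitz,
$$h_0:=\sqrt m(\widetilde\beta-b)=\lambda_+^{-1/2}\sum_{a=1}^kS_c(g_a)v_{r_0+a}+o_P(1)$$
in norm. Therefore
$$\|Q^Th_0\|=o_P(1),\qquad\|P_\perp h_0\|=\rho+o_P(1). \tag{16}$$

*Step 2: a random rotation.* Let $O$ be uniformly distributed over the orthogonal maps of $\mathbb R^m$ that fix every column of $Q$, independently of the data and the weights. Replacing $Z$ by $ZO^T$ preserves the joint law of $(Z,Y)$. It leaves $G$, $b$ and the $g_a$ unchanged. By (8), it replaces $h_0$ by $Oh_0$ and $X$ by $OX$. We prove (4) and (5) for the rotated data.

We can write
$$Oh_0=QQ^Th_0+\|P_\perp h_0\|\,\frac{P_\perp\xi}{\|P_\perp\xi\|},$$
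where $\xi\sim N(0,I_m)$ is independent of the unrotated data. By (C3) and (16), every coordinate of $\sqrt m\,QQ^Th_0$ is $o_P(1)$, uniformly. Also $\|P_\perp\xi\|^2/m\to1$ in probability, and $\max_j|(QQ^T\xi)_j|=O_P(m^{-1/2})$. Multiplying the display by $\sqrt m$ proves (4).

*Step 3: the standard deviations.* Let $\mathbf 1_j$ be the $j$th coordinate vector. Then
$$ms_j=\sqrt m\,\|X^TO^T\mathbf 1_j\|,\qquad O^T\mathbf 1_j=QQ^T\mathbf 1_j+\|P_\perp\mathbf 1_j\|\,\omega_j.$$
Given $X$, each $\omega_j$ is uniform on the unit sphere of the range of $P_\perp$. By (C3) and Lemma 3, the first summand contributes at most $C\|X_2\|_F=o_P(1)$ to $ms_j$, uniformly in $j$. Also $\|P_\perp\mathbf 1_j\|^2\ge1-C/m$.

Let $\sigma_i$ be the singular values of $P_\perp X=X_1+P_\perp X_2$, and put $\sigma_i'=\min(\sigma_i,\|X_1\|)$. This truncation is a contraction that fixes the singular values of $X_1$. By (F3) and Lemma 3,
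$$\sum_i\sigma_i'^2=\kappa+o_P(1),\qquad(\log m)\sum_i\sigma_i'^4=o_P(1).$$
Represent $\omega_j$ as a standard Gaussian vector in dimension $m-r$ divided by its norm. Apply both parts of (F2) with $x=2\log m$, conditionally on $X$. Outside an event of conditional probability at most $2m^{-2}$,
$$m\|X^T\omega_j\|^2\ge\frac{m\{\sum_i\sigma_i'^2-2(2\log m\sum_i\sigma_i'^4)^{1/2}\}}{m+2\sqrt{2m\log m}+4\log m}=\kappa-o_P(1).$$
The right side does not depend on $j$, so a union bound proves the first part of (5).

Finally, $m^{-1}\sum_j(ms_j)^2=\|X\|_F^2=\kappa+o_P(1)$. Expanding the square in the second part of (5) and using the first part completes the proof. ∎

**Proof of Theorem 3.** Put $\widehat S(x)=m^{-1}\#\{j:|z_j|\ge x\}$. BH rejects the hypotheses with $|z_j|\ge\widehat x$, where
$$\widehat x=\inf\{x:\Psi(x)\le\alpha\widehat S(x)\}\ge\Psi^{-1}(\alpha).$$
If $R>0$, then $\Psi(\widehat x)=\alpha R/m$. If $R=0$, then $\widehat x=\infty$.

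For $\tau>1$, the ratio $\Psi(x/\tau)/\Psi(x)$ increases strictly from one to infinity on $[0,\infty)$, because the normal hazard rate is increasing. This also justifies the definition of $x_\tau$.

The law of $\tau$ does not depend on $n$ and has no atom at one. It therefore suffices to consider, for each small $\eta>0$, the events $\{1+\eta\le\tau\le1/\eta\}$ and $\{\tau\le1-\eta\}$.

*The event $1+\eta\le\tau\le1/\eta$.* Let $V(x)$ count the null SNPs with $|z_j|\ge x$. Theorem 2 and the Glivenko–Cantelli theorem give
$$\sup_{x\ge0}|V(x)/m-\pi_0\Psi(x/\tau)|=o_P(1). \tag{17}$$
Choose $x_1$ with $\alpha\pi_0\Psi\{x_1/(1+\eta)\}>2\Psi(x_1)$. Since $\widehat S\ge V/m$, we have $\widehat x\le x_1$ and $R>0$ outside an event of vanishing probability. By (17) and the monotonicity of the ratio,
$$\frac{V(\widehat x)}R=\alpha\pi_0\frac{\Psi(\widehat x/\tau)}{\Psi(\widehat x)}+o_P(1)\ge\pi_0\Psi\{\Psi^{-1}(\alpha)/\tau\}-o_P(1).$$
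Taking expectations and letting $\eta\downarrow0$ proves (7). If $k\ge1$, then $\Pr(\tau>1)>0$. The last assertion of (ii) follows from Fatou's lemma, since $\Psi(x/\tau)/\Psi(x)\to\infty$ for $\tau>1$.

Under the global null, $\widehat S=V/m$ and $\pi_0=1$. The function $\alpha\Psi(x/\tau)-\Psi(x)$ is negative before $x_\tau$ and positive after it. By (17) and continuity on the compact range of $\tau$, we obtain $\widehat x=x_\tau+o_P(1)$. Thus $R/m=\Psi(x_\tau/\tau)+o_P(1)$ on this event.

*The event $\tau\le1-\eta$, under the global null.* By (4) and the first part of (5), outside an event of vanishing probability,
$$|z_j|\le(1-\eta/2)|\xi_j|+o(1)\quad\text{for all }j.$$
Let $S_\xi(x)=m^{-1}\#\{j:|\xi_j|\ge x\}$. For large $n$ it follows that
$$\widehat S(x)\le S_\xi\{(1+\eta/4)x\}\quad\text{for all }x\ge\Psi^{-1}(\alpha).$$
Fix $\eta'\in(0,1)$. By (F4), $S_\xi\le\Psi/\eta'$ everywhere with probability at least $1-\eta'$. Choose $x_2$ such that $\Psi\{(1+\eta/4)x\}<\eta'\Psi(x)$ for all $x\ge x_2$. Then $\alpha\widehat S(x)<\Psi(x)$ for $x\ge x_2$.

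On $[\Psi^{-1}(\alpha),x_2]$, the Glivenko–Cantelli theorem gives $\alpha\widehat S(x)\le\alpha\Psi(x)+o_P(1)$ uniformly. This is below $\Psi(x)$ with probability tending to one. Since $\eta'$ is arbitrary, $\Pr(R>0,\ \tau\le1-\eta)\to0$.

Combining the two events gives the limit law of $R/m$ and shows that $\Pr(R>0)\to\Pr(\tau>1)$. Under the global null, $\mathrm{FDR}=\Pr(R>0)$, which proves (6). ∎

## REFERENCES

Barigozzi, M. and Cho, H. (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. *Electron. J. Stat.*, 14.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. R. Stat. Soc. B*, 57.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. R. Soc. Lond. A*, 183.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

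Devlin, B. and Roeder, K. (1999). Genomic control for association studies. *Biometrics*, 55.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *J. Am. Stat. Assoc.*, 102.

El Karoui, N. and Purdom, E. (2019). The non-parametric bootstrap and spectral analysis in moderate and high-dimension. *Proc. AISTATS*.

Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *J. Am. Stat. Assoc.*, 117.

Finner, H., Dickhaus, T. and Roters, M. (2007). Dependency and false discovery rate: Asymptotics. *Ann. Stat.*, 35.

Fisher, A., Caffo, B., Schwartz, B. and Zipunnikov, V. (2016). Fast, exact bootstrap principal component analysis for p > 1 million. *J. Am. Stat. Assoc.*, 111.

Gonçalves, S. and Perron, B. (2014). Bootstrapping factor-augmented regression models. *J. Econometrics*, 182.

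Jiang, F., Ma, Y. and Wei, Y. (2019). Sufficient direction factor model and its application to gene expression quantitative trait loci discovery. *Biometrika*, 106.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Stat.*, 11.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Stat.*, 28.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.*, 1.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Q. J. Math.*, 11.

Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica*, 83.

Wen, S., Liu, L., Liu, J., Li, Y. and Lin, H. (2025+). Factor-assisted learning of ultrahigh-dimensional covariates with distributed functional and scalar mixtures with applications to the Avon Longitudinal Study of Parents and Children. Submitted to *Ann. Appl. Stat.*

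Yu, L., Zhao, P. and Zhou, W. (2025). Testing the number of common factors by bootstrapped sample covariance matrix in high-dimensional factor models. *J. Am. Stat. Assoc.*, 120.
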